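# An Unconditional $d^{K/2}$ Barrier for Tensor Recovery Using Semidefinite Regularizers

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The square norm, the balanced spectral $(k,p)$-support norm and most other tractable surrogates of the Tucker rank can be written as semidefinite programs. We prove a lower bound for all such regularizers at once, with no complexity assumption. Fix the order $K$ and a data-independent regularizer with a semidefinite description of size $m$. Suppose that a random rank-one sign tensor of side $d$ is observed through $o\big(d^{K/2}/\log^{3K/2-3}(md)\big)$ Gaussian measurements. Then, with high probability, every minimizer is essentially no more accurate than the zero tensor. For even $K$ and bounded rank, the square norm is therefore optimal among regularizers of polynomial size, up to logarithmic factors. For sampled entries at a fixed positive noise level, we prove a weaker conclusion at the same threshold: some feasible tensor far from the truth has a regularizer value no larger than that of the truth. Both results follow from a general inequality that turns hardness for low-degree polynomials into a lower bound on the mean width of every small semidefinite relaxation.

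**INDEX TERMS** Tensor completion, square deal, Gaussian width, semidefinite extension complexity, low-degree polynomials.

## I. INTRODUCTION

A tensor $\mathcal L^*$ of order $K$, side $d$ and Tucker rank $(r,\dots,r)$ has $O(r^K+Krd)$ degrees of freedom. One would like to reconstruct it from a comparable number $N$ of linear observations $y\approx\mathfrak X(\mathcal L^*)$. The usual approach chooses a convex surrogate $R$ for the rank and computes

$$\hat{\mathcal L}\in\operatorname{argmin}\ R(\mathcal L)\quad\text{s.t.}\quad\|y-\mathfrak X(\mathcal L)\|_2\le B.\tag{1}$$

Many surrogates have been tried [1]–[5]. The square norm of Mu *et al.* [2] needs $O(d^{\lceil K/2\rceil})$ Gaussian measurements at bounded rank. Wei *et al.* [1] refined it with the spectral $(k,p)$-support norm [6] and obtained better reconstructions in experiments, but their sample bound has the same exponent. Sum-of-squares relaxations reach the exponent $3/2$ for third-order completion [7], [8]. Convexity alone does not explain these exponents, since a convex regularizer with no known efficient algorithm needs only $O(d)$ entries [9].

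The question behind this line of work is whether a better *tractable* surrogate remains to be found. We answer it for semidefinite programming by proving the following.

- **Mean width (Theorem 1).** If polynomials of degree $O(\log^3(mn))$ cannot detect a random signal planted in $n$ random signs, then every semidefinite relaxation of size $m$ containing the signals has large mean width.
- **Gaussian measurements (Theorems 2 and 3).** With $o\big(d^{K/2}/\log^{3K/2-3}(md)\big)$ measurements, Problem (1) fails on most rank-one sign tensors for every data-independent regularizer of size $m$. For $K\ge3$, saving a factor $d^\gamma$ requires size $\exp\big(\Omega(d^{2\gamma/(3K-6)})\big)$.
- **Sampled entries (Theorem 4).** Below the same threshold, at any fixed positive noise level, feasibility together with $R(\hat{\mathcal L})\le R(\mathcal L^*)$ does not imply accuracy. These are the two properties of the minimizer used by the analyses in [1], [10].

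The regularizer need not be symmetric, spectral or built from unfoldings, and the coefficients of its description may be arbitrary real numbers.

§II fixes notation and reviews earlier work, and §III defines the models. The mean width inequality is proved in §IV and applied to recovery in §V. §VI gives two further consequences, and §VII concludes.

## II. NOTATIONS AND RELATED WORK

### A. NOTATIONS AND PRELIMINARIES

Let $K\ge2$ and $D=d^K$. Tensors are identified with vectors in $\mathbb R^D$. The letters $C,c$ denote positive absolute constants.

A function $f$ on $\{\pm1\}^n$ is identified with its multilinear expansion $f(g)=\sum_{A\subseteq[n]}\hat f_Ag^A$, where $g^A=\prod_{i\in A}g_i$. This defines its degree. It also defines its value at any $v\in[-1,1]^n$, which is an average of its values at the vertices. The norms $\|f\|_{L_q}$ refer to the uniform measure. The noise operator is

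$$T_zf=\sum_Az^{|A|}\hat f_Ag^A,\qquad z\in\mathbb C .$$

It satisfies $T_zT_{z'}=T_{zz'}$, contracts $L_2$ when $|z|\le1$, and is an averaging operator when $z\in[-1,1]$. On matrix-valued functions it acts entrywise.

For a nonempty bounded set $\mathcal C\subset\mathbb R^n$, let $h_{\mathcal C}(g)=\sup_{x\in\mathcal C}\langle g,x\rangle$. The Gaussian width $w_g(\mathcal C)$ and the Bernoulli width $w_b(\mathcal C)$ are the means of $h_{\mathcal C}$ at a standard Gaussian vector and at a uniform sign vector. Jensen's inequality gives $w_g\ge\sqrt{2/\pi}\,w_b$.

If $\|x\|_2\le\varrho$ on $\mathcal C$, then on the cube

$$\operatorname{Var}h_{\mathcal C}\le2\varrho^2.\tag{2}$$

Indeed, let $x$ be a maximizer for $g$ in the closure of $\mathcal C$. Resampling $g_i$ as $g_i'$ lowers $h_{\mathcal C}$ by at most $|g_i-g_i'||x_i|$, and the Efron–Stein inequality gives (2).

### B. RELATED WORK

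#### 1) LOWER BOUNDS FOR PARTICULAR REGULARIZERS

The sum of nuclear norms needs $\Omega(rd^{K-1})$ Gaussian measurements [2]. Related bounds hold for other combinations of norms [11], [12]. Lower bounds for the sum-of-squares hierarchy are known in tensor completion [7] and tensor PCA [13]. Each of these results concerns one family of relaxations.

#### 2) CONDITIONAL AND LOW-DEGREE LOWER BOUNDS

Barak and Moitra [7] and Foster and Risteski [14] relate the exponent $3/2$ to conjectures about random 3-XOR. The threshold $d^{K/2}$ is also predicted by the low-degree method, and Lemma 4 below is a version of its standard overlap calculation [15]. Hopkins *et al.* [13] showed that, for suitably robust problems, sum-of-squares tests yield eigenvalue tests on low-degree matrix polynomials. Theorem 1 applies to arbitrary semidefinite relaxations, and its hypothesis involves only scalar polynomials.

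#### 3) SEMIDEFINITE EXTENSION COMPLEXITY

The closest work in method is that of Lee, Raghavendra and Steurer [16]. They proved superpolynomial lower bounds for general semidefinite relaxations by approximating a positive semidefinite factor with low-degree squares. For constant-factor approximation of constraint satisfaction problems, their bounds are quasi-polynomial. Their hard objectives involve few of the variables, so they do not give the mean width estimates needed here. Bounds of the form $\exp(n^{c})$ were obtained for linear programs in [17].

We follow the broad strategy of [16], and several ingredients are known. Lemma 1 combines the factorization theorem [18] with a rescaling as in [19]. Lemma 2 is a dual form of the heat smoothing estimates in [20], [21]. Low-degree truncation of a planted model underlies pseudo-calibration [22], and the recursion $A\mapsto A-A^2$ is classical in operator theory [23]. The new step is Lemma 3, which alternates a rescaled form of this recursion with small amounts of noise. This makes the degree polylogarithmic in the inverse error.

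## III. PROBLEM FORMULATION

### A. THE OBSERVATION MODEL

The unknown tensor is $\mathcal L^*=x_1\otimes\cdots\otimes x_K$, where the $x_l$ are independent and uniform in $\{\pm1\}^d$. We call it a *random sign tensor*. It has rank one, is perfectly incoherent, and satisfies $\|\mathcal L^*\|_F^2=D$. We observe

$$y=\mathfrak X(\mathcal L^*)+\varsigma\xi,\qquad\mathfrak X(\mathcal L)_i=\langle\mathcal X_i,\mathcal L\rangle,\quad i\in[N].$$

The design is independent of $\mathcal L^*$ and satisfies one of two assumptions.

*Assumption 1 (Gaussian Measurements):* The entries of the $\mathcal X_i$ are independent standard Gaussians, and $\varsigma=0$.

*Assumption 2 (Sampled Entries):* The $\mathcal X_i$ are independent, uniformly chosen standard basis tensors, and $0<\varsigma\le1$.

These are the designs of [2] and [1], respectively.

### B. THE CLASS OF ESTIMATORS

A convex set has a *lift of size $m$* if it is an affine image of the intersection of the $m\times m$ positive semidefinite cone with an affine subspace. Affine images do not increase the size. Intersecting with a Euclidean ball or a cube in $\mathbb R^D$ adds at most $2D$.

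*Definition 1:* A *regularizer* is a lower semicontinuous convex function $R:\mathbb R^D\to[0,\infty]$ that vanishes exactly at $0$ and is finite at every possible signal. It is chosen independently of the signal and the design. It has *size $m$* if, for every $\tau>0$, some set $\mathcal C_\tau$ with a lift of size $m$ satisfies

$$\{R\le\tau\}\subseteq\mathcal C_\tau\subseteq(1+D^{-1})\{R\le\tau\}.\tag{3}$$

The inclusions (3) remain true if $\{R\le\tau\}$ and $\mathcal C_\tau$ are both intersected with a convex set containing $0$. In particular, the constraint $\|\mathcal L\|_\infty\le\alpha$ of [1], with $\alpha\ge1$, can be absorbed into $R$.

For fixed $K$, the overlapped, latent and square nuclear norms have size polynomial in $d$. So does the balanced spectral $(k,p)$-support norm. For rational $p$, its dual is a Ky Fan type norm with a standard semidefinite description [24], and lifts pass to polars [18]. The tolerance in (3) covers real $p$, by rounding $1/p$ to a multiple of $D^{-2}$.

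## IV. THE MEAN WIDTH OF SEMIDEFINITE RELAXATIONS

The following inequality is the basis of all our results.

**Theorem 1:** There is an absolute constant $C_0$ with the following property. Let $\mathcal C\subseteq\{x\in\mathbb R^n:\|x\|_2\le\varrho\}$ have a lift of size $m$. Let $0<\delta\le1$, and let $t\ge C_0\delta^{-2}\log^3(2mn)$ be an integer. Suppose that $(x,v)$ is a finitely supported random pair in $\mathcal C\times[-1,1]^n$ with

$$\mathbb E|F(v)|\le\chi\|F\|_{L_2}\quad\text{for every multilinear }F\text{ of degree at most }t.\tag{4}$$

Then

$$w_b(\mathcal C)\ge(1-\delta)\,\mathbb E\langle v,x\rangle-2\chi\varrho .$$

One can think of $v$ as a bias planted in a random sign vector. Condition (4) says that low-degree polynomials barely respond to this bias. The conclusion says that $\mathcal C$ then correlates with pure noise almost as well as $x$ correlates with the biased vector. The proof requires three lemmas.

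### A. BOUNDED DUAL CERTIFICATES

**Lemma 1:** For nonempty $\mathcal C$ as in Theorem 1, there are $m\times m$ positive semidefinite matrices $Q(g)$, $g\in\{\pm1\}^n$, and $Z_x$, $x\in\mathcal C$, such that

$$h_{\mathcal C}(g)-\langle g,x\rangle=\operatorname{tr}\big(Q(g)Z_x\big),\qquad Q(g)\preceq I,\qquad\operatorname{tr}Z_x\le2\varrho m\sqrt n.\tag{5}$$

*Proof:* Write $\mathcal C=\{\pi(Z):Z\succeq0,\ Z\in\mathcal A\}$ with $\pi$ and $\mathcal A$ affine. The range of a feasible matrix of maximal rank contains the range of every feasible matrix. Restricting to that range, we may assume strict feasibility.

By strong duality, for each $g$ there is $Q(g)\succeq0$ with

$$\sup_{Z\in\mathcal A}\big[\langle g,\pi(Z)\rangle+\operatorname{tr}(Q(g)Z)\big]=h_{\mathcal C}(g).$$

An affine function bounded above on $\mathcal A$ is constant there. Any feasible preimage $Z_x$ of $x$ therefore satisfies the identity in (5). Both sides of that identity are at most $2\varrho\sqrt n$.

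Compress all matrices to the sum of the ranges of the $Q(g)$. If this space is zero, take all matrices to be zero. Otherwise let $\bar Q$ maximize the determinant over the convex hull of the $Q(g)$. It is invertible, and differentiating $\log\det$ in the direction $Q(g)-\bar Q$ gives $\operatorname{tr}(\bar Q^{-1}Q(g))\le m$. Also $\operatorname{tr}(\bar QZ_x)\le2\varrho\sqrt n$, because $\bar Q$ is an average of the $Q(g)$.

Replace $Q(g)$ by $m^{-1}\bar Q^{-1/2}Q(g)\bar Q^{-1/2}$ and $Z_x$ by $m\bar Q^{1/2}Z_x\bar Q^{1/2}$. Padding with zeros gives (5). □

### B. APPROXIMATION BY POSITIVE MATRIX POLYNOMIALS

We will square polynomial approximations, so we need their errors in $L_4$.

**Lemma 2:** For every $f:\{\pm1\}^n\to\mathbb R$, every $\beta>0$ and every integer $\ell\ge0$, there is a real polynomial $P$ of degree at most $\ell$ with

$$\|T_{e^{-\beta}}f-P\|_{L_4}\le(\cosh\beta)^{-\ell}\|f\|_{L_4}.$$

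*Proof:* On the strip $|\operatorname{Im}\zeta|\le\pi/4$ we have $|\tanh\zeta|\le1$, so $T_{\tanh\zeta}$ is a bounded analytic family of operators. It contracts $L_\infty$ for real $\zeta$, and it contracts $L_2$ for $\operatorname{Im}\zeta=\pm\pi/4$. By Stein's interpolation theorem [25], it contracts $L_4$ on the middle lines $\operatorname{Im}\zeta=\pm\pi/8$.

Let $\psi$ be a real function with $\|\psi\|_{L_{4/3}}\le1$ that is orthogonal to all polynomials of degree at most $\ell$. Put

$$\Phi(\zeta)=\mathbb E[\psi\,T_{\tanh\zeta}f].$$

By the maximum principle for bounded analytic functions, $|\Phi|\le\|f\|_{L_4}$ on the strip $|\operatorname{Im}\zeta|<\pi/8$. Moreover, $\Phi$ vanishes to order at least $\ell+1$ at $0$. The map $\zeta\mapsto\tanh2\zeta$ takes this strip conformally onto the unit disk, so the Schwarz lemma gives

$$|\Phi(\zeta)|\le|\tanh2\zeta|^{\ell+1}\|f\|_{L_4}.$$

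Choose the real $\zeta$ with $\tanh\zeta=e^{-\beta}$, for which $\tanh2\zeta=1/\cosh\beta$. By duality, the supremum of $|\Phi(\zeta)|$ over $\psi$ is the $L_4$ distance from $T_{e^{-\beta}}f$ to the polynomials of degree at most $\ell$. □

**Lemma 3 (Positive Approximation):** Let $Q$ be a symmetric $m\times m$ matrix function on $\{\pm1\}^n$ with $0\preceq Q\preceq I$. Let $0<\delta\le1$ and $0<\epsilon\le1/2$. There is a multilinear matrix polynomial $\Sigma$ of degree at most $C\delta^{-2}\log^3(m/\epsilon)$ such that

$$\Sigma(v)\succeq0\ \text{ for all }v\in[-1,1]^n,\qquad\max_{a,b}\big\|(T_{e^{-\delta}}Q-\Sigma)_{ab}\big\|_{L_2}\le\epsilon .$$

*Proof:* Let $J=\lceil\log_4(2/\epsilon)\rceil$ and $T=T_{e^{-\delta/J}}$. Starting from $Q_0=Q$, define functions on the cube by

$$M_j=TQ_j,\qquad Q_{j+1}=M_j-4^jM_j^2 .$$

We claim that $0\preceq Q_j\preceq4^{-j}I$. If this holds for $Q_j$, it holds for the average $M_j$. The function $\lambda-4^j\lambda^2$ maps $[0,4^{-j}]$ into $[0,4^{-j-1}]$, so the claim follows for $Q_{j+1}$.

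Apply $T^{J-1-j}$ to the identity $TQ_j=4^jM_j^2+Q_{j+1}$ and sum over $j$. The sum telescopes to

$$T_{e^{-\delta}}Q=\sum_{j=0}^{J-1}4^j\,T^{J-1-j}(M_j^2)+Q_J.\tag{6}$$

Let $\ell=\lceil4J^2\delta^{-2}\log(8m/\epsilon)\rceil$ and $\theta=\cosh(\delta/J)^{-\ell}$. Since $\cosh\beta\ge e^{\beta^2/4}$ on $[0,1]$, we have $\theta\le\epsilon/(8m)$.

The entries of $Q_j$ are bounded by $4^{-j}$. Applying Lemma 2 entrywise gives a symmetric matrix polynomial $P_j$ of degree at most $\ell$ with

$$\|(M_j-P_j)_{ab}\|_{L_4}\le\theta4^{-j},\qquad\|(P_j)_{ab}\|_{L_4}\le2\cdot4^{-j}.$$

Since $M_j^2-P_j^2=(M_j-P_j)M_j+P_j(M_j-P_j)$, Hölder's inequality yields

$$\|(M_j^2-P_j^2)_{ab}\|_{L_2}\le3m\theta\,16^{-j}.\tag{7}$$

Now define

$$\Sigma=\sum_{j=0}^{J-1}4^j\,T^{J-1-j}(P_j^2).$$

As a function on the cube, $\Sigma$ has degree at most $2\ell$. It is positive semidefinite at every vertex, so its multilinear extension is positive semidefinite on $[-1,1]^n$. By (6) and (7), each entry of $T_{e^{-\delta}}Q-\Sigma$ has $L_2$ norm at most $4m\theta+4^{-J}\le\epsilon$. □

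### C. PROOF OF THEOREM 1

Take $Q$ and $Z_x$ from Lemma 1, and apply Lemma 3 with $\epsilon=1/(4m^3\sqrt n)$. For $C_0$ large enough, $\Sigma$ has degree at most $t$.

Let $\rho=e^{-\delta}$, and let $\Pi$ be the orthogonal projection onto polynomials of degree at most $t$. Then

$$\Pi T_\rho Q=\Sigma+E,\qquad E=\Pi(T_\rho Q-\Sigma).$$

Every entry of $E$ has degree at most $t$ and $L_2$ norm at most $\epsilon$. Neither $\Sigma$ nor $E$ depends on $x$.

For fixed $x$, apply $\Pi T_\rho$ in the variable $g$ to the identity in (5). This gives an identity of multilinear polynomials, which we evaluate at $v$:

$$(\Pi T_\rho h_{\mathcal C})(v)-\rho\langle v,x\rangle=\operatorname{tr}\big(\Sigma(v)Z_x\big)+\operatorname{tr}\big(E(v)Z_x\big).\tag{8}$$

Take expectations over $(x,v)$. The first trace is nonnegative. The entries of $Z_x$ are bounded in absolute value by its trace, so (4) gives

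$$\mathbb E\big|\operatorname{tr}(E(v)Z_x)\big|\le2\varrho m\sqrt n\sum_{a,b}\mathbb E|E_{ab}(v)|\le2\varrho m^3\sqrt n\,\chi\epsilon=\tfrac12\chi\varrho .$$

By (2), the polynomial $\Pi T_\rho h_{\mathcal C}-w_b(\mathcal C)$ has $L_2$ norm at most $\sqrt2\varrho$. Using (4) again,

$$\mathbb E(\Pi T_\rho h_{\mathcal C})(v)\le w_b(\mathcal C)+\sqrt2\chi\varrho .$$

Substituting into (8) gives $w_b(\mathcal C)\ge\rho\,\mathbb E\langle v,x\rangle-2\chi\varrho$. If $\mathbb E\langle v,x\rangle\ge0$, the theorem follows from $\rho\ge1-\delta$. Otherwise it follows from $w_b(\mathcal C)\ge0$. □

## V. STATISTICAL LIMITS OF SEMIDEFINITE REGULARIZERS

Throughout this section, $R$ is a regularizer of size $m$ on $\mathbb R^D$, and

$$t_\delta=\big\lceil C_0\delta^{-2}\log^3\big(2(m+2D)D\big)\big\rceil,\qquad N_\delta=\frac{d^{K/2}}{2e\,(2t_\delta)^{K/2-1}}.$$

For fixed $K$ and $\delta$, the threshold $N_\delta$ has order $d^{K/2}/\log^{3K/2-3}(md)$.

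As in [1], let $\mathcal E(u)$ be the set of unit vectors in the cone generated by $\{\Delta:R(u+\Delta)\le R(u)\}$. The sample bound of [1] is proportional to $w_g^2(\mathcal E(\mathcal L^*))$.

### A. GAUSSIAN MEASUREMENTS

We first treat a general signal. Let $u\in\mathbb R^D$ be a finitely supported random unit vector, and let $u'$ be an independent copy. Call $s>0$ *admissible* if

$$s\|u\|_\infty\le1\ \text{ always},\qquad\sum_{j=0}^{t_{1/2}}\frac{s^{2j}\,\mathbb E|\langle u,u'\rangle|^j}{j!}\le2.\tag{9}$$

**Lemma 4:** If $s$ is admissible and $F$ is multilinear of degree at most $t_{1/2}$, then $\mathbb E|F(su)|\le\sqrt2\|F\|_{L_2}$.

*Proof:* Let $\theta(u)$ be the sign of $F(su)$. Then $\mathbb E|F(su)|=\sum_A\hat F_As^{|A|}\mathbb E[\theta(u)u^A]$. For each $j$,

$$j!\sum_{|A|=j}\big(\mathbb E[\theta(u)u^A]\big)^2\le\big\|\mathbb E[\theta(u)u^{\otimes j}]\big\|_F^2\le\mathbb E|\langle u,u'\rangle|^j .$$

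The Cauchy–Schwarz inequality and (9) finish the proof. □

The next lemma shows that a sublevel set is wide as soon as it comes near a small fraction of the signals.

**Lemma 5:** Let $s$ be admissible, let $0<\varepsilon\le1$, and suppose that $\eta=64/(\varepsilon s)\le1$. Define

$$\phi(u)=\min\{R(x):\|x-u\|_2^2\le1-\varepsilon\}.$$

There is $\tau\in(0,\infty)$ such that $\mathbb P(\phi(u)<\tau)<\eta$ and such that $\mathcal S=\{x:R(x)\le\tau,\ \|x\|_2\le2\}$ satisfies $w_g(\mathcal S)\ge\varepsilon s/16$.

*Proof:* The minimum defining $\phi(u)$ is attained at some $x(u)\ne0$, so $0<\phi(u)<\infty$. Expanding $\|x(u)-u\|_2^2\le1-\varepsilon$ gives $\langle x(u),u\rangle\ge\varepsilon/2$. Also $\|x(u)\|_2\le2$.

Let $\tau$ be the least number with $\mathbb P(\phi(u)\le\tau)\ge\eta$. By (3), there is a set $\mathcal C$ in the ball of radius 2, with a lift of size $m+2D$, such that $\mathcal S\subseteq\mathcal C\subseteq2\mathcal S$.

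Condition on $\phi(u)\le\tau$ and take $(x,v)=(x(u),su)$. By Lemma 4, condition (4) holds with $\chi=\sqrt2/\eta$. Theorem 1 with $\delta=1/2$ gives

$$w_b(\mathcal C)\ge\frac{\varepsilon s}4-\frac{4\sqrt2}{\eta}\ge0.16\,\varepsilon s .$$

Hence $w_g(\mathcal S)\ge\frac12\sqrt{2/\pi}\cdot0.16\,\varepsilon s\ge\varepsilon s/16$. □

We also use Gordon's inequality [26], combined with Gaussian concentration. For a compact set $\mathcal S$ in the ball of radius $\varrho$ and a Gaussian design, with probability at least $1-e^{-a^2/2}$,

$$\min_{\|z\|_2=1}\ \max_{x\in\mathcal S}\ \langle z,\mathfrak X(x)\rangle\ge w_g(\mathcal S)-\varrho(\sqrt N+a).\tag{10}$$

**Theorem 2:** Let $s$ be admissible for $u$.

(a) With probability at least $1-64/s$, we have $w_g(\mathcal E(u))\ge s/48-1$.

(b) Let $0<\varepsilon\le1$, and let $y=\mathfrak X(u)$ consist of $N\le(\varepsilon s/128)^2$ Gaussian measurements. With probability at least $1-C/(\varepsilon s)$, for every $B\ge0$, every solution $\hat u$ of (1) satisfies $\|\hat u-u\|_2^2>1-\varepsilon$.

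*Proof:* We may assume $s\ge64$ in (a) and $\varepsilon s\ge64$ in (b), since the claims are otherwise empty.

(a) Apply Lemma 5 with $\varepsilon=1$, so that $\phi=R$. If $R(u)\ge\tau$, every vector of $\mathcal S-u$ lies in the cone defining $\mathcal E(u)$ and has norm at most 3. Thus, for a standard Gaussian vector $G$,

$$\mathbb E\max\{h_{\mathcal E(u)}(G),0\}\ge w_g(\mathcal S)/3\ge s/48 .$$

Since $\mathcal E(u)$ contains the unit vector $-u$, the negative part of $h_{\mathcal E(u)}(G)$ has mean at most 1.

(b) Take $\tau$ and $\mathcal S$ from Lemma 5, and put $a=\varepsilon s/128$. Then $\sqrt N\le a$ and $w_g(\mathcal S)\ge8a$. Outside an event of probability $2e^{-a^2/2}$, we have $\|y\|_2\le2a$, and by (10) the compact convex set $\mathfrak X(\mathcal S)$ contains the centered ball of radius $4a$.

Hence $2y=\mathfrak X(x)$ for some $x\in\mathcal S$. The point $x/2$ is feasible for every $B$, and $R(x/2)\le\tau/2$ by convexity. Outside a further event of probability $\eta$, we have $\phi(u)\ge\tau$. Every solution then satisfies $R(\hat u)<\phi(u)$, which forces $\|\hat u-u\|_2^2>1-\varepsilon$. The total failure probability is at most $C/(\varepsilon s)$. □

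For tensors this gives our main recovery bound.

**Theorem 3:** Let $\mathcal L^*$ be a random sign tensor. With probability at least $1-64/\sqrt{N_{1/2}}$,

$$w_g(\mathcal E(\mathcal L^*))\ge\sqrt{N_{1/2}}/48-1 .$$

Suppose further that Assumption 1 holds, $0<\varepsilon\le1$ and $N\le\varepsilon^2N_{1/2}/128^2$. With probability at least $1-C/(\varepsilon\sqrt{N_{1/2}})$, for every $B\ge0$, every solution of (1) satisfies

$$\|\hat{\mathcal L}-\mathcal L^*\|_F^2>(1-\varepsilon)\|\mathcal L^*\|_F^2 .$$

*Proof:* Let $u=\mathcal L^*/\sqrt D$ and $s^2=N_{1/2}\le D$. The overlap $\langle u,u'\rangle$ is a product of $K$ independent averages of $d$ random signs. Khintchine's inequality gives $\mathbb E|\langle u,u'\rangle|^j\le(j/d)^{Kj/2}$ for $j\ge1$. Since $j!\ge(j/e)^j$, the $j$-th term in (9) is at most

$$\big(es^2j^{K/2-1}d^{-K/2}\big)^j\le2^{-j}.$$

Thus $s$ is admissible. Apply Theorem 2 to $x\mapsto R(\sqrt D\,x)$, which also has size $m$. □

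### B. UNIFORMLY SAMPLED ENTRIES

For sampled entries, condition (4) comes from limited independence.

**Lemma 6:** Let $t\ge1$, let $N_*=d^{K/2}/\big(2e(2t)^{K/2-1}\big)$, and draw $n\le N_*$ independent uniform positions $\omega_1,\dots,\omega_n\in[d]^K$. With probability at least $1-(n/N_*)^2$, these positions have the following property. For a random sign tensor $\mathcal U$ and every multilinear $F$ of degree at most $t$,

$$\mathbb E_{\mathcal U}\,F(\mathcal U_{\omega_1},\dots,\mathcal U_{\omega_n})^2=\|F\|_{L_2}^2 .$$

*Proof:* It suffices that $\prod_{i\in A}\mathcal U_{\omega_i}$ have mean zero whenever $1\le|A|\le2t$. This fails only if, in every mode, each index occurs an even number of times among the positions in $A$.

For $|A|=j$, that is impossible when $j$ is odd. When $j$ is even, a union bound over the at most $j^{j/2}$ pairings in each mode bounds its probability by $(j/d)^{Kj/2}$. Finally,

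$$\sum_{j=2}^{2t}\binom nj\Big(\frac jd\Big)^{Kj/2}\le\sum_{j\ge2}\Big(\frac n{2N_*}\Big)^j\le\Big(\frac n{N_*}\Big)^2.\qquad\square$$

**Theorem 4:** Let $\mathcal L^*$ be a random sign tensor. Suppose that Assumption 2 holds,  $\delta=\varsigma^2/128$ and $4N\le N_\delta$. With probability at least

$$1-\frac C{\varsigma^2\sqrt N}-\Big(\frac{4N}{N_\delta}\Big)^2,$$

there is a tensor $\mathcal L'$ with

$$\|\mathcal L'\|_\infty\le1,\qquad R(\mathcal L')\le R(\mathcal L^*),\qquad\|\mathfrak X(\mathcal L'-\mathcal L^*)\|_2\le\tfrac12\varsigma\sqrt N,$$

and yet $\|\mathcal L'-\mathcal L^*\|_F^2\ge(1-2D^{-1/4})\|\mathcal L^*\|_F^2$.

*Proof:* Put $n=4N$ and $\eta=2/(\delta\sqrt n)=128/(\varsigma^2\sqrt N)$. We may assume $\eta<1$. For a random sign tensor $\mathcal U$, let $\tau$ be the least number with $\mathbb P(R(\mathcal U)\le\tau)\ge\eta$. Set

$$\mathcal S=\{R\le\tau\}\cap[-1,1]^D .$$

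Then $R(\mathcal L^*)\ge\tau$ except with probability $\eta$.

*Step 1: Coupling.* Independently of $\mathcal L^*$, draw infinite independent sequences of uniform positions $\omega_i$ and uniform signs $g_i$. Take as the sample the first $N$ positions for which $g_i=\mathcal L^*_{\omega_i}$.

The products $g_i\mathcal L^*_{\omega_i}$ are independent uniform signs, independent of $\mathcal L^*$ and the positions. The sample therefore has the law in Assumption 2. By Hoeffding's inequality, it lies among the first $n$ positions except with probability $e^{-N/2}$.

Using a fixed rule for ties, choose

$$\mathcal L'\in\operatorname*{argmax}_{\mathcal L\in\mathcal S}\ \sum_{i=1}^ng_i\mathcal L_{\omega_i}.$$

This tensor is independent of $\mathcal L^*$.

*Step 2: Fit to the sample.* Fix $\omega_1,\dots,\omega_n$ with the property in Lemma 6 for $t=t_\delta$. Let $\mathcal S_\omega$ and $\mathcal C_\omega$ be the images of $\mathcal S$ and $\mathcal C_\tau\cap[-1,1]^D$ under $\mathcal L\mapsto(\mathcal L_{\omega_i})_{i\le n}$.

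Apply Theorem 1 to $\mathcal C_\omega$ with $x=v=(\mathcal U_{\omega_i})_{i\le n}$, conditioned on $R(\mathcal U)\le\tau$. Here $\varrho=\sqrt n$ and $\chi=1/\eta$, so

$$w_b(\mathcal C_\omega)\ge(1-\delta)n-2\sqrt n/\eta=(1-2\delta)n .$$

By (3), passing to $\mathcal S_\omega$ loses at most $n/D\le1\le\delta n$. By (2) and Chebyshev's inequality, except with probability $2/(\delta^2n)=\eta^2/2$,

$$\sum_{i=1}^n\big(1-g_i\mathcal L'_{\omega_i}\big)\le4\delta n .$$

Each summand lies in $[0,2]$. At a sampled position it equals $|\mathcal L'_{\omega_i}-\mathcal L^*_{\omega_i}|$. Consequently

$$\|\mathfrak X(\mathcal L'-\mathcal L^*)\|_2^2\le8\delta n=\varsigma^2N/4 .$$

*Step 3: Distance from the truth.* The entries of $\mathcal L^*$ are centered and uncorrelated, with unit variance. By independence, $\mathbb E\langle\mathcal L',\mathcal L^*\rangle^2=\mathbb E\|\mathcal L'\|_F^2\le D$. Thus $\langle\mathcal L',\mathcal L^*\rangle\le D^{3/4}$ except with probability $D^{-1/2}$, and then

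$$\|\mathcal L'-\mathcal L^*\|_F^2\ge D-2D^{3/4}.$$

Lemma 6 contributes failure probability $(4N/N_\delta)^2$, and the other exceptional events contribute at most $C\eta$. □

*Remark 1 (Sharpness):* For even $K$ and bounded Tucker rank, the square norm succeeds with $O(d^{K/2})$ Gaussian measurements [2]. By Theorem 3, no regularizer of polynomial size improves on it by more than a factor $O(\log^{3K/2-3}d)$. This covers every choice of $(k,p)$ in [1]. We do not determine the optimal dependence on a growing rank.

*Remark 2 (The Cost of a Better Exponent):* Fix $K\ge3$ and $0<\gamma<K/2-1$. Suppose that (1) recovers a random sign tensor with probability $1/2$ from $d^{K/2-\gamma}$ Gaussian measurements. Theorem 3 forces $N_{1/2}=O(d^{K/2-\gamma})$, and hence $m\ge\exp\big(\Omega(d^{2\gamma/(3K-6)})\big)$.

*Remark 3 (Scope of Theorem 4):* Whenever $\|\xi\|_2\le\frac32\sqrt N$, the tensor $\mathcal L'$ is feasible for the radius $B=2\varsigma\sqrt N$ used in [1]. For $1\ll N\ll N_\delta$ and fixed $\varsigma$, the theorem thus rules out any nontrivial guarantee valid for all feasible tensors with $R(\mathcal L)\le R(\mathcal L^*)$. Unlike Theorem 3, it does not assert that the exact minimizer is inaccurate. It also does not cover noiseless sampled entries.

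## VI. FURTHER CONSEQUENCES

### A. SPARSE LOW-RANK MATRICES

Wei *et al.* mention the atomic norms for sparse factorization [27] as a direction for further work. Combining the $\ell_1$ and nuclear norms costs a number of measurements quadratic in the sparsity, up to the dimension [11]. The same obstruction holds for all regularizers of polynomial size, up to logarithms.

Fix $\kappa\le d$ disjoint groups of $\lfloor d/\kappa\rfloor$ coordinates. Let $a\in\mathbb R^d$ have one nonzero entry $\pm\kappa^{-1/2}$ in each group, with independent uniform positions and signs. Let $b$ be an independent copy of $a$.

**Corollary 1:** For $u=ab^\top$ and any regularizer of size $m$ on $\mathbb R^{d\times d}$, the conclusions of Theorem 2 hold with

$$s^2=c\min\big\{d,\ \kappa^2/\log^3(2md)\big\}.$$

*Proof:* For an independent copy $a'$, the variable $\kappa\langle a,a'\rangle$ is a sum of independent centered terms bounded by 1, with total variance at most $2\kappa^2/d$. Bernstein's moment inequality gives, for $1\le j\le t_{1/2}$,

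$$\mathbb E|\langle u,u'\rangle|^j=\big(\mathbb E|\langle a,a'\rangle|^j\big)^2\le\big[Cj\,(d^{-1}+t_{1/2}\kappa^{-2})\big]^j .$$

Since $\|u\|_\infty=1/\kappa$, condition (9) holds for $c$ small enough. □

### B. RELAXATIONS OF MAX-3XOR

Consider $n$ triples of sign variables. An assignment has a *parity vector* $x\in\{\pm1\}^n$, which lists the products over the triples. For right-hand sides $g\in\{\pm1\}^n$, it satisfies a fraction $\frac12+\langle g,x\rangle/(2n)$ of the equations. A *relaxation* is a convex set $\mathcal C$ containing all parity vectors, and its value is $\frac12+h_{\mathcal C}(g)/(2n)$.

**Corollary 2:** For each $\delta\in(0,1/4)$ there is $c_\delta>0$ such that, for all large $d$, some list of $n=\lceil2d/\delta^2\rceil$ triples on $3d$ variables has the following property. For uniform $g$, the expected optimum is at most $\frac12+\delta$. Nevertheless, every relaxation with a lift of size at most $\exp(c_\delta d^{1/3})$ has expected value at least $1-\delta$.

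*Proof:* There are at most $2^{3d}$ parity vectors, so $\mathbb E\max_x\langle g,x\rangle\le\sqrt{6nd\log2}\le2\delta n$.

Take $K=3$ and $t=\lfloor c'_\delta d\rfloor$ in Lemma 6, with $c'_\delta$ small enough that $n\le N_*/2$. Choose triples with the property in that lemma. Apply Theorem 1 to $\mathcal C\cap[-1,1]^n$, with $x=v$ the parity vector of a uniform assignment and $\chi=1$. For $c_\delta$ small enough this gives $w_b(\mathcal C)\ge(1-\delta)n-2\sqrt n$, which proves the claim for large $d$. □

For comparison, the lower bounds in [16] for constant-factor approximation are quasi-polynomial in the number of variables.

## VII. CONCLUSION

Under Gaussian measurements, no data-independent semidefinite regularizer of polynomial size lowers the sample exponent of tensor recovery below $K/2$. Under noisy entry sampling, the same threshold limits guarantees based on descent sets. The reason is that, after slight smoothing, the dual certificate of any small semidefinite program is close to a positive matrix polynomial of low degree.

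Three questions remain open here: the optimal dependence on a growing Tucker rank, the case of noiseless sampled entries, and whether the cube of the logarithm in Theorem 1 can be reduced to its first power.

## REFERENCES

[1] D. Wei, A. Wang, B. Wang, and X. Feng, "Tensor completion using spectral $(k,p)$-support norm," *IEEE Access*, vol. 6, 2018.

[2] C. Mu, B. Huang, J. Wright, and D. Goldfarb, "Square deal: Lower bounds and improved relaxations for tensor recovery," in *Proc. ICML*, 2014.

[3] J. Liu, P. Musialski, P. Wonka, and J. Ye, "Tensor completion for estimating missing values in visual data," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 35, 2013.

[4] R. Tomioka and T. Suzuki, "Convex tensor decomposition via structured Schatten norm regularization," in *Proc. NIPS*, 2013.

[5] H. Rauhut and Ž. Stojanac, "Tensor theta norms and low rank recovery," arXiv:1505.05175.

[6] A. M. McDonald, M. Pontil, and D. Stamos, "Fitting spectral decay with the $k$-support norm," in *Proc. AISTATS*, 2016.

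[7] B. Barak and A. Moitra, "Noisy tensor completion via the sum-of-squares hierarchy," in *Proc. COLT*, 2016.

[8] A. Potechin and D. Steurer, "Exact tensor completion with sum-of-squares," in *Proc. COLT*, 2017.

[9] N. Ghadermarzy, Y. Plan, and Ö. Yılmaz, "Near-optimal sample complexity for convex tensor completion," arXiv:1711.04965.

[10] S. Gunasekar, A. Banerjee, and J. Ghosh, "Unified view of matrix completion under general structural constraints," in *Proc. NIPS*, 2015.

[11] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar, and B. Hassibi, "Simultaneously structured models with application to sparse and low-rank matrices," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[12] M. Kliesch, S. J. Szarek, and P. Jung, "Simultaneous structures in convex signal recovery: Revisiting the convex combination of norms," arXiv:1904.07893.

[13] S. B. Hopkins, P. K. Kothari, A. Potechin, P. Raghavendra, T. Schramm, and D. Steurer, "The power of sum-of-squares for detecting hidden structures," in *Proc. FOCS*, 2017.

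[14] D. J. Foster and A. Risteski, "Sum-of-squares meets square loss: Fast rates for agnostic tensor completion," in *Proc. COLT*, 2019.

[15] D. Kunisky, A. S. Wein, and A. S. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636.

[16] J. R. Lee, P. Raghavendra, and D. Steurer, "Lower bounds on the size of semidefinite programming relaxations," in *Proc. STOC*, 2015.

[17] P. K. Kothari, R. Meka, and P. Raghavendra, "Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs," in *Proc. STOC*, 2017.

[18] J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.*, vol. 38, 2013.

[19] J. Briët, D. Dadush, and S. Pokutta, "On the existence of 0/1 polytopes with high semidefinite extension complexity," *Math. Program.*, vol. 153, 2015.

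[20] M. Mendel and A. Naor, "Nonlinear spectral calculus and super-expanders," *Publ. Math. IHÉS*, vol. 119, 2014.

[21] A. Eskenazis and P. Ivanisvili, "Polynomial inequalities on the Hamming cube," *Probab. Theory Related Fields*, vol. 178, 2020.

[22] B. Barak, S. B. Hopkins, J. Kelner, P. K. Kothari, A. Moitra, and A. Potechin, "A nearly tight sum-of-squares lower bound for the planted clique problem," in *Proc. FOCS*, 2016.

[23] F. Riesz and B. Sz.-Nagy, *Functional Analysis*. New York, NY, USA: Ungar, 1955.

[24] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*. Philadelphia, PA, USA: SIAM, 2001.

[25] E. M. Stein, "Interpolation of linear operators," *Trans. Amer. Math. Soc.*, vol. 83, 1956.

[26] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, 1985.

[27] E. Richard, G. Obozinski, and J.-P. Vert, "Tight convex relaxations for sparse matrix factorization," in *Proc. NIPS*, 2014.
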